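# Learning All Circuits with Restriction Access

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the restriction access model of Dvir, Rao, Wigderson and Yehudayoff, a learner sees an unknown device after it has been simplified by random partial assignments. Each variable stays alive with probability $\mu$. Decision trees and DNF formulas are known to be learnable in this model. We show that *every* circuit is learnable under product distributions. Circuits of size $s$ on $n$ variables, with threshold gates and no bound on depth, can be learned to error $\varepsilon$ in time $2^{\mathrm{polylog}(ns/\varepsilon)/\mu}$. The gates carry no names, and the simplification erases every gate that becomes constant, trivial or disconnected from the output.

We also show that the hypotheses are needed, assuming subexponentially secure pseudorandom functions. Under the uniform distribution, learning requires time $2^{(1/\mu)^{\Omega(1)}}$. So polynomial-size circuits are learnable in quasi-polynomial time exactly when $\mu\ge 1/\mathrm{polylog}\,n$. For general distributions, learning requires time $2^{n^{\Omega(1)}}$ for every constant $\mu<1$.

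The learner is a reduction to a problem we call *function recovery*, in which the members of an unknown population are functions. The main technical contributions are a way to evaluate statistics of anonymous gates on independent inputs, and a recovery algorithm whose errors do not compound with depth.

## 1 Introduction

A small circuit can compute a function whose input-output behavior looks random [GGM86]. This holds even for constant-depth threshold circuits, under standard assumptions [NR04]. A learner that hopes to handle general circuits must therefore see something of the computation itself. How much does it need to see?

Dvir, Rao, Wigderson and Yehudayoff [DRWY12] proposed *restriction access* as a scale on which to measure this. They opened with the cryptographic hardness of threshold circuits, and asked whether a more generous kind of access could give positive results. Their algorithms, and the later ones we know of, handle decision trees and DNF formulas. Does restriction access help with circuits that are strong enough to do cryptography? If so, at which point on the scale?

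### 1.1 Restriction Access to Circuits

A sample is generated as follows. An input $x$ is drawn from a distribution $\nu$. Each variable is left *live* with probability $\mu$, and the other variables are fixed to their values in $x$. The constants are then propagated through the circuit, and the learner receives what remains.

Three things make it hard to assemble these pieces.

* **Gates are anonymous.** Two samples usually describe disjoint subcubes, so their gates cannot be matched by evaluating them on a common input.
* **Gates disappear.** One constant can cut a large subcircuit off from the output, and a gate with a single remaining input turns into a wire. Some gates are almost never seen.
* **Circuits are deep.** If the error doubles each time a gate is learned from its inputs, nothing is left at the output.

### 1.2 PAC-learning Circuits with Restriction Access

We obtain two results, stated here informally.

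1. Circuits of size $s$ can be learned under every product distribution in time $2^{O(\log^7(ns/\varepsilon)/\mu)}$. See Theorem 5.1.

2. Assume subexponentially secure pseudorandom functions. Then time $2^{(1/\mu)^{\Omega(1)}}$ is necessary under the uniform distribution. For every constant $\mu<1$, time $2^{n^{\Omega(1)}}$ is necessary under the uniform distribution on a certain linear subspace. See Theorem 4.1.

The results locate the transition from black-box behavior to learnability at $\mu=1/\mathrm{polylog}\,n$. Our learner is improper and takes quasi-polynomial time. It does not subsume the polynomial-time, distribution-free algorithms for trees and DNF formulas.

The learner never tries to match the gates of two samples. It regards the gates as a population of functions, and proceeds in three steps.

*Decoupling.* One restricted circuit shows how a gate behaves on several nearby inputs. We arrange these inputs in a Markov chain. The resulting statistics are bounded analytic functions of the correlation between consecutive inputs, so they can be extrapolated to correlation zero. This gives moments of the population on *independent* inputs.

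*Function recovery.* From moments of logarithmic order, we compute a list that approximates every member lying near the span of given features. The length of the list depends neither on the number of features nor on the distance to their span. When that distance is small enough, all new errors lie in a small set that the algorithm *knows*.

*Reconstruction.* The probability that a gate is visible in a random restriction through $y$ is a smooth function of $y$. So is the probability that a wire is constant. We recover these functions first, and then learn each gate only on the inputs where it tends to be visible. On such an input, each wire entering the gate is either often constant or fed by something almost as visible.

### 1.3 Related Work

The DNF learner of [DRWY12] requires $\mu\ge0.365$, and is based on lossy population recovery. Batman et al. [BIMP13] lowered the constant. Wigderson and Yehudayoff [WY12] handled every constant $\mu$ in quasi-polynomial time, and Moitra and Saks [MS13] did so in polynomial time. Sharp sample bounds for population recovery appear in [DOS17, PSW17]. Our extrapolation lemma is a robust local inverse in the sense of [DRWY12]. Its use of the complex disk and of a Möbius map follows [MS13]. Correlated examples were used for learning in [BMOS05].

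Goldreich [Gol] suggested a variant in which the learner gets an arbitrary device for the restricted function. Cohen, Goldwasser and Vaikuntanathan [CGV15] derived hardness for restriction access from constrained pseudorandom functions, with a cryptographic algorithm as the simplification rule. Both of our results concern ordinary constant propagation.

Rivest and Sloan [RS88] learn arbitrary circuits from a teacher who labels examples for one gate at a time. Their hypotheses may abstain, which stops errors from compounding. We use this idea, without the teacher.

Diakonikolas and Kane [DK20] showed how moments of logarithmic order give small covers of hidden parameters. Lemma 6.2 is a version of their covering theorem. We give a short proof of it, modeled on halving arguments from online learning [Lit88, BPS09]. We also use low-degree approximation as in [LMN93], and the removal of outliers as in [DV04].

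### 1.4 Organization

Section 2 interprets the results, and Section 3 defines the model. Section 4 proves the lower bounds. Section 5 reduces circuit learning to function recovery and decoupling, which are treated in Section 6.

## 2 Motivation

We revisit two of the scenarios proposed in [DRWY12].

### 2.1 Scientific Modeling: From Parts to the Whole

An experimenter freezes most parameters of a system and works out the mechanism that remains. Components cannot be identified from one experiment to the next, and many are invisible. If the parameters vary independently, Theorem 5.1 says that such experiments suffice to predict the whole system. The mechanism may be any small circuit.

### 2.2 Cryptography: Keys from Partial Evaluation

Suppose that each user is entitled to evaluate a secret function on a random subcube. A natural key for the user is the secret circuit with the fixed bits propagated through it. For constant $\mu$, Theorem 5.1 shows that quasi-polynomially many users can pool their keys and predict the function almost everywhere. This is so however the circuit was written, and even if it was obfuscated beforehand.

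## 3 The Formal Setting

**Definition 3.1** (Circuits). *A* circuit *on $x_1,\dots,x_n$ is an acyclic network of gates and wires. Each wire has a* tail*, which is a variable or a gate, and carries the value of its tail or the negation of that value. Each wire enters a gate, except for one* output wire*. Parallel wires are allowed. A gate $g$ with $d$ input wires has an integer threshold $0\le\theta_g\le d+1$. It outputs $1$ on $y$ exactly when its* margin
$$\mathrm{mar}_g(y)=\sum_{e\text{ enters }g}e(y)-\theta_g$$
*is nonnegative. The* size *of the circuit is the number of gates plus the number of wires.*

This includes AND, OR and majority gates of any fan-in, and hence ordinary Boolean circuits and formulas.

A *restriction* $\rho$ consists of a set $L\subseteq[n]$ of live variables and an assignment to the others. We identify $\rho$ with the subcube of inputs that agree with it. Under $\rho$, every variable, wire and gate has a *status*: it is *fixed* to a bit, or it is *open*.

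* A variable is open if it is live.
* A wire inherits the status of its tail, with negation where appropriate.
* Suppose $g$ has $a$ input wires fixed to $1$ and $b$ open input wires. Then $g$ is fixed to $1$ if $a\ge\theta_g$, fixed to $0$ if $a+b<\theta_g$, and open otherwise.

A gate or wire is *active* if it starts a path that ends with the output wire and consists of open gates and wires.

**Definition 3.2** (Circuit Simplification). *If the output wire is fixed, then $C|_\rho$ is that constant. Otherwise, keep only the active gates and wires, and lower each threshold by the number of input wires fixed to $1$. A gate with one remaining input wire now computes the identity. Bypass it, by attaching its outgoing wires to the tail of that wire and composing the negations. The result is $C|_\rho$. It is given only up to isomorphism: variables have names, while gates and wires do not.*

Thus the gates of $C|_\rho$ are the active gates of $C$ that have at least two open input wires. Its wires are the open input wires of these gates, together with the output wire.

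**Lemma 3.3.** *Let $\sigma\subseteq\rho$ be subcubes.*

1. *Whatever is open under $\sigma$ is open under $\rho$. The same holds for being active.*
2. *A gate or wire of $C|_\rho$ has the same status under $\sigma$ in $C|_\rho$ as in $C$, and is active in one exactly when it is active in the other. Values and margins on inputs $y\in\rho$ also agree.*

*Proof.* By induction along the circuit, whatever is fixed under $\rho$ is fixed to the same bit under $\sigma$. This gives the first item. Absorbing fixed wires into thresholds changes no margin or status, and a bypassed gate copies the value and status of its open wire. Finally, a path that witnesses activity under $\sigma$ is active under $\rho$. Such paths in $C$ and in $C|_\rho$ therefore correspond through bypassing. □

Let $\mathsf{Ind}(\mu)$ be the random subset of $[n]$ that contains each element independently with probability $\mu$. Let $\sigma(y,J)$ be the subcube through $y$ with live set $J$.

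**Definition 3.4** (PAC-learning with Restriction Access [DRWY12]). *A sample is a triple $(x,\rho,C|_\rho)$, where $x\sim\nu$ and $L\sim\mathsf{Ind}(\mu)$ are independent and $\rho=\sigma(x,L)$. An $(\varepsilon,\delta)$-learner is given $n,s,\mu,\varepsilon,\delta$ and independent samples for an unknown circuit $C$ of size at most $s$. With probability at least $1-\delta$, it outputs a circuit $h$ with $\mathbb P_{x\sim\nu}[h(x)\ne C(x)]\le\varepsilon$.*

Inner products and norms of functions are taken in $L^2(\nu)$. Norms of vectors are Euclidean. For a product distribution $\nu$ we use the orthogonal decomposition [O'D14, Chapter 8]
$$F=\sum_{S\subseteq[n]}F^{=S},\qquad F^{=S}=\sum_{T\subseteq S}(-1)^{|S\setminus T|}\,\mathbb E[F\mid y_T],$$
and the operator $T_zF=\sum_S z^{|S|}F^{=S}$. For $z\in[0,1]$, this operator averages $F$ over resampling each coordinate with probability $1-z$. For every complex $z$ with $|z|\le1$, it is a contraction of complex $L^2(\nu)$.

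## 4 When Restrictions Do Not Help

We begin with the easier result, which shows how much simplification can hide.

We assume a family of functions $f_{\mathrm{key}}:\{0,1\}^\lambda\to\{0,1\}$, computable in polynomial time from the key and the input, and a constant $0<a<1$, with the following property. For large $\lambda$, no oracle circuit of size $2^{\lambda^a}$ distinguishes a random member from a random function with advantage $1/10$. Such a family follows from subexponentially secure one-way functions [GGM86, HILL99].

**Theorem 4.1.** *Under this assumption, there is $c>0$ such that the following hold for $(\frac1{10},\frac1{10})$-learning circuits of size $n$ on $n$ variables.*

1. *For all sufficiently small $\mu$ and all $n\ge1/\mu$, learning under the uniform distribution takes time at least $2^{\mu^{-c}}$.*
2. *For every constant $0<\mu<1$ and all large $n$, learning under the uniform distribution on some fixed linear subspace of $\mathbb F_2^n$ takes time at least $2^{n^c}$.*

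*Proof.* Compute $f_{\mathrm{key}}$ on a directed acyclic graph $\Gamma$ of size $\mathsf{poly}(\lambda)$ with $\lambda$ sources, in which every other node applies a binary operation to its two predecessors. We may assume that only the operations depend on the key, and that every source has a path to the output node.

**The circuit.** Take $\lambda$ blocks of $r$ variables, and a threshold $\theta>r/2$. Any other variables are unused. For each node $v$ and bit $b$ there is a gate $[v,b]$, called a *rail*. For a source $i$, the rail $[i,b]$ tests whether at least $\theta$ variables of block $i$ equal $b$. For a node $v$ with predecessors $v',v''$ and operation $\circ$, let
$$[v,b]=\bigvee_{b'\circ b''=b}\big([v',b']\wedge[v'',b'']\big).$$
The output of $C$ is the $1$-rail of the output node. Call $x$ *decodable* if one rail is on in each block. These rails spell a string $\mathrm{dec}(x)$, and $C(x)=f_{\mathrm{key}}(\mathrm{dec}(x))$.

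**Simulating a sample.** Call $\rho$ *clean* if every block has a rail that is fixed to $0$. We claim that $C|_\rho$ can then be computed from $\Gamma$, $\rho$ and one query to $f_{\mathrm{key}}$.

If both rails of some block are fixed to $0$, then so are both rails of every node reachable from it, and $C|_\rho=0$. Otherwise, let $[i,w_i]$ be the rail of block $i$ that is not fixed to $0$. Let $b_v$ be the value of node $v$ on the input $w$. By induction, $[v,1-b_v]$ is fixed to $0$, and so are three of the four AND gates at $v$. The rail $[v,b_v]$ copies the fourth AND gate, and is bypassed if it is active.

Hence $C|_\rho=0$ if $f_{\mathrm{key}}(w)=0$. Otherwise $C|_\rho=C_w|_\rho$, where $C_w$ is $\Gamma$ with the gate $[i,w_i]$ at source $i$ and an AND gate at every other node. The circuit $C_w$ does not depend on the key, which proves the claim.

**The two cases.** Let $c'>0$ be a small constant.

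For the first item, take $\lambda=\lfloor\mu^{-c'}\rfloor$, $r=2\lambda^6$ and $\theta=r/2+\lambda$. Both $\lambda r$ and the size of $C$ are at most $1/\mu\le n$. A uniform input fails to be decodable with probability at most $\lambda\cdot2\lambda/\sqrt r\le2/\lambda$. A restriction that is not clean has at least $2\lambda$ live variables in some block. This has probability at most $\lambda(r\mu)^{2\lambda}/(2\lambda)!\le2^{-\lambda}$.

For the second item, take $r=\theta=\lambda=\lfloor n^{c'}\rfloor$. Let $\nu$ be uniform over the inputs that are constant on each block. They are all decodable. A restriction is clean unless an entire block is live, which has probability at most $\lambda\mu^\lambda$.

**The distinguisher.** Suppose a learner runs in time $T$, where $T\ge n$ since it reads a sample. Run it on simulated samples, rejecting if one is not clean. Let $h$ be its hypothesis and draw a fresh $x$. Accept if $x$ is decodable, $\mathrm{dec}(x)$ has not been queried, and $h(x)$ equals the oracle's value on $\mathrm{dec}(x)$.

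A random function is accepted with probability at most $1/2$. Given that $x$ is decodable, $\mathrm{dec}(x)$ is uniform. So $f_{\mathrm{key}}$ is accepted with probability at least $0.8-2/\lambda-T2^{-\Omega(\lambda)}$. The distinguisher has size $\mathsf{poly}(T)$, and therefore $T\ge2^{\Omega(\lambda^a)}$. □

## 5 Learning Circuits using Function Recovery

From now on $\nu$ is a product distribution, unknown to the learner. Assume $n,s\ge2$ and $\varepsilon\le1/2$, and set
$$\ell=\log_2(ns/\varepsilon),\qquad m=s^2,\qquad k=\lfloor\log_2m\rfloor+1,\qquad\tau=\frac{\mu}{4k+6}.$$

**Theorem 5.1.** *For all $1/n\le\mu<1$, there is an $(\varepsilon,\delta)$-learner with restriction access for circuits of size $s$, under every product distribution, that runs in time $2^{O(\ell^7/\mu)}\log(2/\delta)$.*

Section 5.1 states the two tools we need, and Section 5.2 derives the theorem from them. We describe linear algebra in exact arithmetic. Each matrix is needed only up to an explicit error, so finite precision suffices.

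### 5.1 Function Recovery

**Definition 5.2** (Populations and Moment Queries). *A* population *is a family of at most $m$ pairs $(w_j,F_j)$, with weights $w_j\in[0,1]$ and functions $F_j:\{0,1\}^n\to[-1,1]$. A* moment query *of accuracy $\xi$ has one of two forms.*

* *A* scalar query *specifies functions $\psi_1,\dots,\psi_t$ into $[-1,1]$, where $0\le t\le2k$. The answer is within $\xi$ of $\sum_jw_j\prod_{i\le t}\langle F_j,\psi_i\rangle$.*
* *A* matrix query *specifies $\Psi:\{0,1\}^n\to\mathbb R^N$ with $\mathbb E[\Psi\Psi^T]\preceq I$. The answer is a symmetric matrix within $\xi$, in operator norm, of $\sum_jw_j\,\mathbb E[F_j\Psi]\,\mathbb E[F_j\Psi]^T$.*

In the *function recovery problem* (FRP) we are given some features. We must list approximations to all members of noticeable weight that lie near the span of the features. The other members may be arbitrary.

**Theorem 5.3.** *There is a bound $M=M(\gamma,\kappa)=(m/(\gamma\kappa))^{O(k^2)}$ and an algorithm with the following behavior. It is given features $\varphi_1,\dots,\varphi_N:\{0,1\}^n\to[-1,1]$, parameters $\gamma,\kappa,u,\omega\in(0,1/2]$ and $R\ge1$, samples from $\nu$, and moment queries of accuracy $\omega u^2/M$. It outputs a list of at most $M$ real functions and a set $K$.*

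*With probability at least $1-\delta$, we have $\nu(K)\le\kappa$ and the following holds. Whenever $w_j\ge\omega$ and $h=\sum_ib_i\varphi_i$ satisfies $\|b\|\le R$ and $\|F_j-h\|\le u$, some $p$ in the list has both of these properties:*

(a) $\nu\{y\notin K:|p(y)-F_j(y)|>\gamma\}\le64u^2/\gamma^2$.

(b) *If $u\le\frac\gamma9\sqrt{\kappa/N}$, then $|p(y)-h(y)|\le\gamma$ for every $y\notin K$.*

*The algorithm uses $Q\log(2/\delta)$ steps, queries and feature evaluations, where $Q=\mathsf{poly}(n,M,N,R/u,\log(1/\omega))$. Given the feature values at $y$, the listed functions, the query functions and membership in $K$ can be evaluated at $y$ in $Q$ steps. Its matrix query satisfies $\max_y\|\Psi(y)\|\le Q$.*

It is essential that $M$ depends on neither $N$ nor $u$.

We now attach populations to a circuit. A *probe* is a pair $(y,\sigma)$ with $\sigma=\sigma(y,J)$, where $y\sim\nu$ and $J\sim\mathsf{Ind}(\tau)$ are independent. For a gate $g$ and a wire $e$, define
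$$\alpha_g(y)=\mathbb P_J[g\text{ is active}],\qquad c_e(y)=\mathbb P_J[e\text{ is fixed to }1]-\mathbb P_J[e\text{ is fixed to }0],$$
where the events refer to $\sigma(y,J)$. This subcube contains $y$, so $e$ can only be fixed to $e(y)$. Hence
$$|c_e(y)|=\mathbb P_J[e\text{ is fixed}],\qquad\text{and if }c_e(y)\ne0\text{ then }e(y)=\mathbf 1[c_e(y)>0].\tag{1}$$

**Definition 5.4** (Populations of a Circuit). *For each ordered pair $j=(e,e')$ of distinct wires entering a common gate $g$, let*
$$w_j=\mathbb P[g\text{ is active}]\cdot\mathbb P[e\text{ is open}]\cdot\mathbb P[e'\text{ is open}],$$
*with probabilities taken over a probe. With these weights, the* activity population *has $F_j=\alpha_g$, the* wire population *has $F_j=c_e$, and the* margin population *has $F_j=\mathrm{mar}_g/s$. The* output population *has the single member $(1,c_{\mathrm{out}})$, where $\mathrm{out}$ is the output wire.*

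**Theorem 5.5** (Decoupling). *Using restriction access, a moment query of accuracy $\xi$ to any of these four populations can be answered with failure probability at most $\delta$. The number of samples, steps and evaluations of the query functions is*
$$(m/(\tau\xi))^{O(1/\tau)}\cdot\mathsf{poly}(n,N,H)\cdot\log(2/\delta).$$
*Here $H\ge1$ is a bound on $\|\Psi(y)\|$ for a matrix query, and $N=H=1$ for a scalar query.*

### 5.2 Learning Circuits

*Proof of Theorem 5.1.* The algorithm first recovers the functions $\alpha_g$ and $c_e$. This leaves a tiny unknown set $B$ of bad inputs. It then recovers the gates in $s$ rounds. Each round discards a small known set of inputs and adds nothing to $B$.

**Parameters.** Choose the following, in this order:
$$\gamma=\frac1{10s},\qquad\kappa_1=\frac\varepsilon{12},\qquad M_1=1+3M(\gamma,\kappa_1),$$
$$\kappa_2=\frac{\varepsilon}{4sM_1},\qquad M_2=M(\gamma,\kappa_2),\qquad N_2=4M_1(n+sM_1M_2),$$
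$$u_2=\frac\gamma9\sqrt{\frac{\kappa_2}{N_2}},\qquad u_1=\frac{\gamma u_2}{12s},\qquad\eta=\frac{\gamma\tau u_2^2}{6s},\qquad\omega=\eta^3.$$
Each call to a subroutine uses fresh samples. We divide the failure probability $\delta$ among the calls, and assume that they all succeed.

**Essential gates.** The following notions are used only in the analysis. All probabilities are over a probe.

* A wire is *frozen* if it is open with probability less than $\eta$.
* A gate is *hidden* if it is active with probability less than $\eta$.
* A gate is *essential* if it is not hidden and at least two of its input wires are not frozen.

If $e,e'$ are distinct non-frozen wires entering an essential gate, then $w_{(e,e')}\ge\omega$.

A frozen wire $e$ is nearly constant. Indeed, let $y'$ be obtained from $y$ by resampling the live coordinates of the probe. Then
$$\eta>\mathbb P[e(y)\ne e(y')]=2\langle e,e-T_{1-\tau}e\rangle\ge2\tau\,\mathrm{Var}(e)\ge\tau\min_b\mathbb P[e=b].$$
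So $e$ takes one *typical* value outside a set of measure at most $\eta/\tau$.

We define the *source* of a wire $e$ recursively. A frozen wire has no source. Otherwise, let $v$ be the tail of $e$.

* If $v$ is a variable, or a gate with at least two non-frozen input wires, the source is $v$.
* If $v$ has exactly one non-frozen input wire, $e$ inherits the source of that wire, if there is one.
* If $v$ has no non-frozen input wire, $e$ has no source.

On the inputs where all frozen wires are typical, $e$ is a fixed unary function of its source, or a constant if it has none.

Let $\pi(y)=\mathbb P_J[\text{some frozen wire is open}]$, so that $\mathbb E\,\pi\le s\eta$. Suppose that $e$ enters $g$ and that its source is a gate $g'$. We claim that
$$\alpha_g(y)\le|c_e(y)|+\pi(y)+\alpha_{g'}(y).\tag{2}$$
Indeed, suppose $g$ is active, $e$ is open and no frozen wire is open. Then the tail of $e$ is active. An active gate has an open input wire, which is not frozen. Following the recursion, we find that $g'$ is active. The same argument proves (2) for the output wire, with $1$ in place of $\alpha_g(y)$.

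**Learning the smooth functions.** Each $\alpha_g$ and $c_e$ has the form $F=\mathbb E_J\chi_J$, where $|\chi_J|\le1$ and $\chi_J$ does not depend on the coordinates in $J$. Thus $\chi_J^{=S}=0$ whenever $S$ meets $J$. By Cauchy–Schwarz,
$$\|F^{=S}\|^2\le(1-\tau)^{|S|}\,\mathbb E_J\|\chi_J^{=S}\|^2.$$
Let $d=\lceil(2/\tau)\ln(1/u_1)\rceil$. Summing over $|S|>d$ shows that $F$ is within $u_1$ of $\sum_{|S|\le d}F^{=S}$.

Also $|F^{=S}|\le2^{|S|}$ pointwise. By Möbius inversion, the absolute values of its coefficients in the monomials $\prod_{i\in T}y_i$ sum to at most $6^{|S|}$. The approximating polynomial therefore has coefficient norm at most $R_1=(6(n+1))^d$.

> **Step 1.** Run the FRP solver on the activity, wire and output populations. Use the monomials of degree at most $d$ as features, and the parameters $\gamma,\kappa_1,u_1,\omega,R_1$. Let $\mathcal A$ consist of the three lists and the zero function. Let $G_0$ be the complement of the union of the three sets $K$.

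Then $|\mathcal A|\le M_1$ and $\nu(G_0)\ge1-\varepsilon/4$. By Theorem 5.3(a), $\mathcal A$ contains an approximation $\tilde\alpha_g$ for every essential gate $g$. It also contains an approximation $\tilde c_e$ for the output wire and for every non-frozen wire entering an essential gate. Fix these functions, of which there are at most $s$.

Let $B$ be the set of inputs $y$ for which at least one of the following holds:

* some frozen wire is not typical at $y$;
* $\pi(y)>\gamma$;
* $\alpha_g(y)>\gamma$ for some hidden gate $g$;
* $y\in G_0$, and one of the fixed approximations errs by more than $\gamma$ at $y$.

Markov's inequality and the union bound give
$$\nu(B)\le\frac{s\eta}\tau+\frac{2s\eta}\gamma+\frac{64su_1^2}{\gamma^2}\le u_2^2.\tag{3}$$

**Domains.** Number the gates $g_1,g_2,\dots$ in topological order. The *domain* of an essential gate $g_t$ is
$$D_t=\{y:\tilde\alpha_{g_t}(y)\ge5\gamma t\}.$$
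We regard the output wire as entering an extra essential gate $g_{s+1}$, with $\alpha_{g_{s+1}}=1$ and $D_{s+1}=\{0,1\}^n$. The next proposition says that evaluating a gate on its domain only requires earlier gates on their domains.

**Proposition 5.6.** *Let $e$ be a non-frozen wire entering an essential gate $g_t$, and let $y\in(D_t\cap G_0)\setminus B$.*

1. *If $|\tilde c_e(y)|>\gamma$, then $e(y)=\mathbf 1[\tilde c_e(y)>0]$.*
2. *If $|\tilde c_e(y)|\le\gamma$ and the source of $e$ is a gate $g_i$, then $g_i$ is essential and $y\in D_i$.*

*Proof.* In the first case, $c_e(y)$ is nonzero and has the sign of $\tilde c_e(y)$, so (1) applies.

In the second case, $|c_e(y)|\le2\gamma$ and $\pi(y)\le\gamma$. Moreover $\alpha_{g_t}(y)\ge5\gamma t-\gamma$. This holds for $t=s+1$ too, since $5\gamma(s+1)\le1$. As $i<t$, inequality (2) gives
$$\alpha_{g_i}(y)\ge5\gamma t-4\gamma\ge5\gamma i+\gamma.$$
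Since $y\notin B$, the gate $g_i$ is not hidden. Being a source, it is essential. Hence $\tilde\alpha_{g_i}(y)\ge5\gamma i$. □

**Learning the gates.** The algorithm maintains a pool $\mathcal P_t$ of Boolean functions and a set $G_t$ of inputs. Initially $\mathcal P_0=\{x_1,\dots,x_n\}$. Let $\mathcal Q_t$ consist of all functions
$$q_{c,U,p}(y)=\begin{cases}\mathbf 1[c(y)>0]&\text{if }|c(y)|>\gamma,\\U(p(y))&\text{otherwise,}\end{cases}$$
where $c\in\mathcal A$, $p\in\mathcal P_t$ and $U:\{0,1\}\to\{0,1\}$.

> **Step 2.** For $t=1,\dots,s$, start with $\mathcal P_t=\mathcal P_{t-1}$ and $G_t=G_{t-1}$, and do the following for each $a\in\mathcal A$.
>
> * Let $D=\{y\in G_{t-1}:a(y)\ge5\gamma t\}$.
> * Run the FRP solver on the margin population with every member multiplied by $\mathbf 1_D$. Use the features $q\mathbf 1_D$ for $q\in\mathcal Q_{t-1}$, and the parameters $\gamma,\kappa_2,u_2,\omega$ and $R=2$.
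> * For every $p$ in the list, add $\mathbf 1[p>-1/(2s)]$ to $\mathcal P_t$. Remove the set $K$ from $G_t$.

A query to the modified population is answered by multiplying the query functions by $\mathbf 1_D$. The pool never has more than $n+sM_1M_2$ elements, so there are at most $N_2$ features. Also
$$\nu(G_s)\ge1-\varepsilon/4-sM_1\kappa_2=1-\varepsilon/2.$$

We prove the following by induction on $t\le s$. For $t=0$ it is vacuous.

$(I_t)$ *For every essential $g_i$ with $i\le t$, some $p_i\in\mathcal P_t$ equals $g_i$ on $(D_i\cap G_t)\setminus B$.*

Assume $(I_{t-1})$, where $t\le s+1$, and let $g_t$ be essential. We first show that for every wire $e$ entering $g_t$,
$$\text{some }q_e\in\mathcal Q_{t-1}\text{ equals }e\text{ on }(D_t\cap G_{t-1})\setminus B.\tag{4}$$
If $e$ has no source, or its source is a variable, then outside $B$ it is a constant or a literal. These belong to $\mathcal Q_{t-1}$, by taking $c=0$. Otherwise the source is a gate $g_i$, and $e=U(g_i)$ outside $B$ for some $U$. Take $q_e=q_{\tilde c_e,U,p_i}$, where $p_i$ is arbitrary if $g_i$ is not essential. Proposition 5.6 and $(I_{t-1})$ give (4).

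Now let $t\le s$, and consider the call with $a=\tilde\alpha_{g_t}$. In this call $D=D_t\cap G_{t-1}$. Put
$$F=\frac{\mathrm{mar}_{g_t}}s\,\mathbf 1_D,\qquad h=\frac1s\Big(\sum_{e\text{ enters }g_t}q_e-\theta_{g_t}\Big)\mathbf 1_D.$$
The function $F$ is a member of weight at least $\omega$. The function $h$ is a combination of the features with coefficient norm at most $2$. By (4), the two agree outside $B$, and they differ by at most $1$ everywhere. So (3) gives $\|F-h\|\le u_2$.

By the choice of $u_2$, Theorem 5.3(b) applies. Some listed $p$ is within $\gamma<1/(2s)$ of $h$ on *all* of $G_t$. On $(D_t\cap G_t)\setminus B$, we have $h\ge0$ where $g_t=1$, and $h\le-1/s$ where $g_t=0$. Thus $\mathbf 1[p>-1/(2s)]$ equals $g_t$ on this set. The pools only grow and the sets $G_t$ only shrink, so $(I_t)$ follows.

**Concluding.** By (4) with $t=s+1$, some function in $\mathcal Q_s$ equals $C$ on $G_s\setminus B$. Its error is at most $\varepsilon/2+u_2^2\le5\varepsilon/8$.

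> **Step 3.** Estimate the error of every $q\in\mathcal Q_s$ to within $\varepsilon/8$, using the labels $C(x)=C|_\rho(x)$. Output the function with the smallest estimate.

The output has error at most $7\varepsilon/8$.

**Running time.** We have $k=O(\ell)$ and $1/\tau=O(\ell/\mu)$. Hence $\log M_1=O(\ell^3)$. Using $\mu\ge1/n$, the logarithms of $M_2$, $N_2$, $1/u_1$, $1/u_2$ and $1/\omega$ are all $O(\ell^5)$. So the factor $(m/(\tau\xi))^{O(1/\tau)}$ in Theorem 5.5 is $2^{O(\ell^6/\mu)}$. Next, $d=O(\ell^6/\mu)$, so $R_1$ and the number of monomials are $2^{O(\ell^7/\mu)}$.

To evaluate our functions at an input, we compute all of $\mathcal A$, and then all of $\mathcal P_t$ and membership in $G_t$, one round after another. The costs of the rounds add. The total time, and the size of the hypothesis, are therefore as claimed. □

## 6 Solving FRP and Decoupling the Samples

Section 6.1 reduces FRP to a covering lemma, which is proved in Section 6.2. Section 6.3 reduces decoupling to an extrapolation lemma, which is proved in Section 6.4.

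### 6.1 FRP Solver

We use two lemmas. The first is standard.

**Lemma 6.1.** *Let $A=\sum_{j\le m}w_jv_jv_j^T$ with $w_j\ge0$. Let $\tilde A$ be symmetric and within $\xi$ of $A$ in operator norm. Let $S$ be spanned by the eigenvectors of $\tilde A$ with eigenvalue above $\xi$. Then $\dim S\le m$, and $w_j\,\mathrm{dist}(v_j,S)^2\le2\xi$ for all $j$.*

*Proof.* The matrix $A$ has rank at most $m$ and is positive definite on $S$. For a unit vector $v\perp S$, we have $w_j(v\cdot v_j)^2\le v^TAv\le2\xi$. □

**Lemma 6.2** (Covering; cf. [DK20]). *Let $D\le m$ and $0<\beta\le1/2$. Given a subspace $S\subseteq(\mathbb R^{D+1})^{\otimes k}$ of dimension less than $2^k$, one can compute in time $(m/\beta)^{O(k^2)}$ a list of points with the following property. Every $v\in\{1\}\times[-1,1]^D$ with*
$$\mathrm{dist}(v^{\otimes k},S)\le\tfrac12(\beta/8)^k$$
*is within $\beta$, in every coordinate, of some listed point.*

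*Proof of Theorem 5.3.* Let $\xi=\omega u^2/M$ be the accuracy of the queries. For the analysis, fix $j$ and $h=\sum_ib_i\varphi_i$ as in the statement.

**Normalize the features.** Let $\Phi=(\varphi_1,\dots,\varphi_N)$, $\Sigma=\mathbb E[\Phi\Phi^T]$ and $\zeta=(u/R)^2$. Estimate $\Sigma$ from samples to within $\zeta/3$ in operator norm, and add $(2\zeta/3)I$. The result $\tilde\Sigma$ satisfies
$$\Sigma+(\zeta/3)I\preceq\tilde\Sigma\preceq\Sigma+\zeta I.$$

> Set $\Psi=\tilde\Sigma^{-1/2}\Phi$.

Then $\mathbb E[\Psi\Psi^T]\preceq I$ and $\|\Psi(y)\|\le\sqrt{3N/\zeta}$. For a function $F$, write $\hat F=\mathbb E[F\Psi]$. By Cauchy–Schwarz, $\|\hat F\|\le\|F\|$.

Put $b'=\tilde\Sigma^{1/2}b$, so that $h=b'\cdot\Psi$ at every input. The matrix $E=\tilde\Sigma-\Sigma$ satisfies $0\preceq E\preceq\tilde\Sigma$ and $E\preceq\zeta I$. Hence
$$\|b'-\hat h\|=\|\tilde\Sigma^{-1/2}Eb\|\le\|E^{1/2}b\|\le\sqrt\zeta R=u.$$
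It follows that $\|b'-\hat F_j\|\le2u$.

**Reduce the dimension.**

> Make the matrix query $\Psi$. Let $W$ be the subspace given by Lemma 6.1, and let $\Pi$ be the orthogonal projection onto $W$.

Then $D=\dim W\le m$ and $\|\hat F_j-\Pi\hat F_j\|\le\sqrt{2\xi/\omega}\le u$. The vector $\Delta=\Pi\hat F_j-b'$ therefore satisfies
$$\|\Delta\|\le3u.\tag{5}$$

**Cover the population.** Let $a_1,\dots,a_D$ be an orthonormal basis of $W$, and let $\beta=\gamma\sqrt\kappa/(6m)$. Let $\psi_i$ equal $a_i\cdot\Psi$ where this is at most $1/\beta$ in absolute value, and zero elsewhere. Define
$$v_j=(1,\langle F_j,\psi_1\rangle,\dots,\langle F_j,\psi_D\rangle),$$
and likewise for the other members. Since $\mathbb E(a_i\cdot\Psi)^2\le1$, the coordinate $\langle F_j,\psi_i\rangle$ lies in $[-1,1]$ and is within $\beta$ of $a_i\cdot\hat F_j$.

Consider the matrix $\sum_iw_i\,v_i^{\otimes k}(v_i^{\otimes k})^T$, where the sum is over all members. Up to a factor of at most $\beta^{-2k}$, each entry is the value of a scalar query with functions among $\beta\psi_1,\dots,\beta\psi_D$. We thus obtain this matrix to within $(m+1)^k\beta^{-2k}\xi$ in operator norm. If the constant in the exponent of $M$ is large enough, Lemma 6.1 gives a subspace $S$ with $\dim S\le m<2^k$ and $\mathrm{dist}(v_j^{\otimes k},S)\le\frac12(\beta/8)^k$.

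> Apply Lemma 6.2 to $S$. For each listed point $(1,t_1,\dots,t_D)$, output $p=\sum_it_i\,(a_i\cdot\Psi)$. Also output
> $$K=\{y:\|\Pi\Psi(y)\|^2>2m/\kappa\}\cup\{y:\|\Psi(y)\|^2>2N/\kappa\}.$$

**Correctness.** We have $\mathbb E\|\Pi\Psi\|^2\le m$ and $\mathbb E\|\Psi\|^2\le N$, so $\nu(K)\le\kappa$.

Take a listed point that is close to $v_j$. The vector $\sum_it_ia_i-\Pi\hat F_j$ lies in $W$ and has norm at most $2\beta\sqrt m$. For $y\notin K$, its inner product with $\Psi(y)$ is at most $2\beta\sqrt m\sqrt{2m/\kappa}<\gamma/2$ in absolute value. That is,
$$|p(y)-h(y)-\Delta\cdot\Psi(y)|\le\gamma/2\qquad\text{for all }y\notin K.\tag{6}$$

By (5), the function $h+\Delta\cdot\Psi-F_j$ has norm at most $4u$. It exceeds $\gamma/2$ in absolute value on a set of measure at most $64u^2/\gamma^2$. Together with (6), this proves (a).

Under the hypothesis of (b), for $y\notin K$ we have $|\Delta\cdot\Psi(y)|\le3u\sqrt{2N/\kappa}\le\gamma/2$. Together with (6), this proves (b). The resource bounds follow from the description of the algorithm. □

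### 6.2 Construction of the Cover

The idea is to guess one coordinate of $v$ at a time. Either some correct guess halves the bound on the dimension, or all coordinates can be read off at once.

*Proof of Lemma 6.2.* Let $V_l=(\mathbb R^{D+1})^{\otimes l}$, $b=\beta/4$ and $\epsilon_l=\frac12(b/2)^l$. Fix a grid in $[-1,1]$ of mesh $\epsilon_k(D+1)^{-k}$.

We give a recursive procedure whose input is a subspace $S\subseteq V_l$ with $\dim S<2^l$. It covers every $v\in\{1\}\times[-1,1]^D$ with $\mathrm{dist}(v^{\otimes l},S)\le\epsilon_l$. For $l=0$ we have $S=\{0\}$ and $v^{\otimes0}=1$, so there is nothing to cover.

For $l\ge1$, split $V_l$ into copies of $V_{l-1}$ numbered $0,\dots,D$, according to the first tensor index. For $1\le i\le D$, let $S_i\subseteq V_{l-1}\oplus V_{l-1}$ be the projection of $S$ to copies $0$ and $i$. For a grid point $a$, consider the quadratic form
$$x\mapsto\mathrm{dist}\big((x,ax),S_i\big)^2$$
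on $V_{l-1}$. Let $S_{i,a}$ be spanned by its eigenvectors of eigenvalue at most $b^2$. Call $(i,a)$ *small* if $\dim S_{i,a}<2^{l-1}$, and *large* otherwise.

> Recurse on $S_{i,a}$ for every small pair. In addition, if every $i$ has a large pair $(i,a_i)$, choose one for each $i$ and list the point $(1,a_1,\dots,a_D)$.

We claim that if $(i,a)$ and $(i,a')$ are both large, then $|a-a'|\le3b$. Assume $a\ne a'$. The vectors
$$z=(x,ax)+(x',a'x'),\qquad x\in S_{i,a},\quad x'\in S_{i,a'},$$
form a space of dimension at least $2^l>\dim S_i$. So some nonzero $z=(z_0,z_1)$ of this form is orthogonal to $S_i$. Then
$$\|z\|=\mathrm{dist}(z,S_i)\le b(\|x\|+\|x'\|).$$
On the other hand, $(a-a')x=z_1-a'z_0$ has norm at most $\sqrt2\|z\|$, and similarly for $(a-a')x'$. Adding these two bounds gives $|a-a'|\le2\sqrt2\,b$, which proves the claim.

Now let $\mathrm{dist}(v^{\otimes l},S)\le\epsilon_l$, and let $a_i^*$ be the grid point nearest to $v_i$. If all pairs $(i,a_i^*)$ are large, the claim shows that the listed point is within $4b=\beta$ of $v$ in every coordinate.

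Otherwise some pair $(i,a_i^*)$ is small. Put $x=v^{\otimes(l-1)}$. Then
$$\mathrm{dist}\big((x,a_i^*x),S_i\big)\le\epsilon_l+|a_i^*-v_i|\,\|x\|\le2\epsilon_l.$$
Hence $\mathrm{dist}(x,S_{i,a_i^*})\le2\epsilon_l/b=\epsilon_{l-1}$, and the recursive call covers $v$.

The recursion has depth $k$ and branching $(m/\beta)^{O(k)}$, and each call works in dimension at most $(m+1)^k$. □

### 6.3 Decoupling

We need to evaluate a polynomial at $0$ from noisy values near $1$. The weights below do not depend on the polynomial or on its degree.

**Lemma 6.3** (Extrapolation). *Let $\tau,\xi\in(0,1/2]$ and $d=\lceil\tau^{-1}\ln(2/(\tau\xi))\rceil$. There are explicit points $z_0,\dots,z_{2d}\in[1-\tau,1]$ and real weights $a_0,\dots,a_{2d}$ with $\sum_i|a_i|\le2^{15d}$, such that*
$$\Big|P(0)-\sum_ia_iP(z_i)\Big|\le\xi$$
*for every polynomial $P$ that is bounded by $1$ on the complex unit disk.*

We first use the lemma, and prove it afterwards.

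*Proof of Theorem 5.5.* In each of the four populations, $F_j(y)=\mathbb E_J\,\chi_j(y,\sigma(y,J))$ with $|\chi_j|\le1$. Here $\chi_j$ is the indicator that a gate is active, the signed indicator that a wire is fixed, or a margin divided by $s$. Consider first a scalar query $\psi_1,\dots,\psi_t$, and let $r=t+3$.

**A chain of probes.** For $z\in[1-\tau,1]$, define probes $(y_1,\sigma_1),\dots,(y_r,\sigma_r)$ as follows. Draw $y_1\sim\nu$. Obtain $y_{i+1}$ from $y_i$ by resampling the coordinates in a set $I_i\sim\mathsf{Ind}(1-z)$. Let $\sigma_i=\sigma(y_i,J_i)$, where $J_i\sim\mathsf{Ind}(\tau)$. All of these sets are independent.

The whole chain can be placed inside one sample $(x,\rho,C|_\rho)$ with live set $L$. The *pattern* of a coordinate records which of the $2r-1$ sets contain it. It is nonempty with some probability $p\le(2r-1)\tau\le\mu$. Independently for each coordinate in $L$, with probability $p/\mu$, draw a pattern conditioned on being nonempty. Give all other coordinates the empty pattern.

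The sets obtained in this way have the correct joint distribution and are independent of $x$. Put $y_1=x$, and take the resampled values from the inputs of fresh samples. Then $\sigma_i\subseteq\rho$ for all $i$.

**A statistic that needs no names.** For a member $j=(e,e')$ with gate $g$, attach one factor to each probe. Three probes are *anchors*, with the factors
$$\mathbf 1[g\text{ is active}],\qquad\mathbf 1[e\text{ is open}],\qquad\mathbf 1[e'\text{ is open}].$$
The other $t$ probes have the factors $\chi_j(y,\sigma)\psi_i(y)$, one for each $i\le t$. Let $Z$ be the sum over $j$ of the product of the $r$ factors.

Suppose the term of $j$ is nonzero. By Lemma 3.3(1), $g$ is active under $\rho$ and both $e$ and $e'$ are open under $\rho$. So all three appear in $C|_\rho$. By Lemma 3.3(2), every factor of such a member can be evaluated in $C|_\rho$. Therefore we can

> compute $Z$ by summing over all ordered pairs of distinct wires that enter a common gate of $C|_\rho$.

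For the output population, take the anchor factors to be $1$. The status of the output under each $\sigma_i$ is determined by $C|_\rho$, also when $C|_\rho$ is a constant.

**Its expectation.** Let $A_{j,i}(y)$ be the factor of probe $i$ for member $j$, averaged over $J_i$. By the Markov property,
$$\mathbb E Z=P(z):=\sum_j\mathbb E\Big[A_{j,1}\cdot T_z\big(A_{j,2}\cdot T_z(\cdots T_zA_{j,r})\big)\Big].$$
This is a polynomial in $z$. The operator $T_0$ takes expectations, so
$$P(0)=\sum_j\prod_i\mathbb E A_{j,i}=\sum_jw_j\prod_{i\le t}\langle F_j,\psi_i\rangle,$$
which is the desired answer.

For complex $|z|\le1$, the operator $T_z$ is a contraction of $L^2(\nu)$. So is multiplication by a function bounded by $1$. Hence
$$|P(z)|\le\sum_j\|A_{j,1}\|\,\|A_{j,r}\|\le m.\tag{7}$$
Apply Lemma 6.3 to $P/m$, with accuracy $\xi/(2m)$.

> Estimate each $P(z_i)$ to within $2^{-15d}\xi/2$ by averaging independent copies of $Z$. Return the combination of the estimates with the weights $a_i$.

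The total error is at most $\xi$. Since $|Z|\le m$ and $2^d=(m/(\tau\xi))^{O(1/\tau)}$, Hoeffding's inequality gives the stated cost.

**Matrix queries.** Use five probes, with the anchors in the middle. Put $\Psi(y_1)\Psi(y_5)^T$ in place of the product of the two query functions, so that $Z$ is a matrix. For unit vectors $v,v'$, the polynomial $v^T(\mathbb EZ)v'$ is the one above with $\psi_1=v\cdot\Psi$ and $\psi_2=v'\cdot\Psi$. These functions have norm at most $1$ and sit at the two ends of the chain, so (7) still holds.

The same weights work for all $v,v'$. The extrapolation error is therefore at most $\xi/2$ in operator norm. The entries of $Z$ are bounded by $mH^2$. It remains to estimate each of their means to within $2^{-15d}\xi/(2N)$, combine, and symmetrize. □

### 6.4 Construction of the Extrapolation Weights

*Proof of Lemma 6.3.* Let $q=1-\tau$. The map $\phi(v)=(v+q)/(1+qv)$ preserves the unit disk, sends $[0,1]$ into $[q,1]$, and sends $-q$ to $0$. Write $G(v)=P(\phi(v))=\sum_lG_lv^l$. Then $G(-q)=P(0)$, and $|G_l|\le1$ by Cauchy's estimate.

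Let $\Lambda_i(x)=\sum_l\Lambda_{i,l}x^l$, for $0\le i\le2d$, be the Lagrange basis polynomials for the nodes $i/(2d)$. Their product formula gives
$$\sum_l|\Lambda_{i,l}|\le\frac{2^{2d}(2d)^{2d}}{i!\,(2d-i)!}\le2^{2d}\exp(2d)\binom{2d}i.$$
Summing over $i$, we get $\sum_{i,l}|\Lambda_{i,l}|\le121^d$. Put $h=1/250$, and define
$$v_i=\frac{ih}{2d},\qquad z_i=\phi(v_i),\qquad a_i=\sum_{l\le d}\Lambda_{i,l}\,(-q/h)^l.$$
Then $\sum_i|a_i|\le(121/h)^d\le2^{15d}$.

Let $U$ be the Taylor polynomial of $G$ of degree $2d$. Since $U(v)=\sum_iU(v_i)\Lambda_i(v/h)$, comparing coefficients gives
$$\sum_ia_iU(v_i)=\sum_{l\le d}G_l(-q)^l.$$
The right side is within $q^{d+1}/\tau$ of $G(-q)$. Also $|G(v_i)-U(v_i)|\le h^{2d+1}/(1-h)\le h^{2d}$. Therefore
$$\Big|P(0)-\sum_ia_iP(z_i)\Big|\le\frac{q^{d+1}}\tau+(121h)^d\le\frac{q^d}\tau+2^{-d}\le\xi.$$
□

## 7 Conclusions and Open Problems

Under product distributions, restriction access makes all polynomial-size circuits learnable in quasi-polynomial time once a $1/\mathrm{polylog}\,n$ fraction of the variables is alive. Assuming subexponentially secure pseudorandom functions, this fails for smaller fractions, and it fails for general distributions.

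The main question we leave open is whether polynomial time is possible for constant $\mu$, even for formulas. Our algorithm loses quasi-polynomial factors both in the low-degree approximation and in the use of moments of logarithmic order. A second question is the right power of $1/\mu$ in the exponent, which our bounds place between a positive constant and $1$. A third is how much stronger than constant propagation a simplification rule can be before learning becomes hard.
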